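# Relaxed forward–backward equilibrium seeking needs only a law of large numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a generative adversarial network is a stochastic Nash equilibrium problem. Franci and Grammatico proved that a relaxed forward–backward algorithm solves it almost surely if the pseudogradient is monotone and Lipschitz, the noise is conditionally unbiased with bounded variance, and the batch size grows superlinearly. We replace the batch by a running average of single samples. The last iterate then approaches the equilibrium set of every monotone game on compact strategy sets if and only if the data obey the strong law of large numbers. No smoothness, variance, independence or mixing is needed, and every step size works. For independent samples, convergence to a single equilibrium holds under any prescribed superlinear moment condition, and no algorithm can guarantee it under a first moment alone. We also prove asymptotic efficiency at regular equilibria, and show that the original algorithm cannot be tuned to work with bounded batches.

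## I. Introduction

A generative adversarial network (GAN) learns to imitate a distribution by letting two neural networks compete [1]. Training it means finding an equilibrium of a game whose costs are known only through samples. This problem can be written as a stochastic variational inequality (SVI). The monotone case is the usual testing ground, because it contains the bilinear games on which gradient play cycles.

Franci and Grammatico [2] adapted Malitsky's golden ratio algorithm [3] to this setting. Their main theorem [2, Th. 2] states that the resulting stochastic relaxed forward–backward (SRFB) algorithm converges almost surely (a.s.) to an equilibrium. It requires a monotone Lipschitz pseudogradient, conditionally unbiased noise of bounded variance, a small step size, and batches of size at least $b(k+k_0)^{1+a}$ with $a,b>0$. With a fixed batch, they show that the average iterate reaches a neighbourhood of the solutions [2, Th. 1]. Exact convergence with small batches is left open in [4].

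Other methods do converge a.s. with single samples. They include Tikhonov regularization [5], for which Lipschitz continuity can be relaxed [6], double step-size extragradient without constraints [7], and second-order mirror descent for interior equilibria [8]. Recent work gives last-iterate rates [9] and shows that the method of [7] can diverge when a sample is reused [10]. These convergence results all assume conditionally unbiased noise of finite variance.

Less is known for other noise. For monotone SVIs there are gap bounds for averaged iterates, under a moment of order $p>1$ [11] or Markov data with a finite mixing time [12]. Recent last-iterate results for heavy-tailed or long-range dependent noise assume strong monotonicity [13], or negative drift or nonexpansiveness [14]. To our knowledge, no last-iterate theorem for merely monotone games covers general ergodic data, or even independent data with only a first moment.

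We add one memory vector to SRFB, keeping one sample and one projection per iteration, and prove the following.

- The iterates approach the equilibrium set in all monotone games exactly when the data obey the law of large numbers (Theorem 1).
- The conclusion of [2, Th. 2] holds without growing batches, Lipschitz continuity, differentiability, finite variance or a bound on the step size (Theorem 2).
- At a regular equilibrium, the average iterate has the optimal asymptotic covariance, without strong monotonicity (Theorem 3).
- Neither the memory nor the superlinear moment can simply be dropped (Propositions 1 and 2).

Several ingredients are borrowed. The damping comes from the relaxation of [3], and our mean dynamics are a normal-map variant [15] of those in [8], [16]. The Lyapunov function is of the type used in [8]. Averaging past gradients is classical [17], as is the passage from a recursion to a differential inclusion [18], [19].

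## II. Generative Adversarial Networks

The generator chooses parameters $x_{\rm g}$ and turns a latent vector into a synthetic sample. The discriminator chooses parameters $x_{\rm d}$ and scores real and synthetic samples. We collect the real sample and the latent vector in a random variable $\xi$, and write $J_i(x,\xi)$ for the cost of agent $i\in\{{\rm g},{\rm d}\}$, where $x=(x_{\rm g},x_{\rm d})$.

Three features of training fall outside the assumptions of [2]. Data are read in shuffled epochs or come from a time series, so gradients are conditionally biased. Gradients can be heavy-tailed. Costs such as the hinge loss are not differentiable. We allow all three, but retain convexity and a monotonicity condition, which deep networks need not satisfy.

## III. Stochastic Nash equilibrium problems

Agent $i$ minimizes $\mathbb J_i(x)=\mathbb E[J_i(x,\xi)]$ over $x_i\in\Omega_i\subset\mathbb R^{n_i}$, given the other decision $x_{-i}$. Let $\Omega=\prod_i\Omega_i\subset\mathbb R^n$, and let $P$ be the projection onto $\Omega$. The convergence proofs apply to any finite number of agents.

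**Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex. For $x\in\Omega$, the function $\mathbb J_i(\cdot,x_{-i})$ is finite and convex on $\mathbb R^{n_i}$. The pseudogradient $\mathbb F(x)=\prod_i\partial_{x_i}\mathbb J_i(x)$ has compact graph over $\Omega$. ∎

The graph condition holds if the costs are jointly continuous, or if $\mathbb F$ is single-valued and continuous.

A stochastic Nash equilibrium (SNE) is a point at which each agent's decision is optimal. The set $S$ of SNEs is nonempty and compact. It consists of the points $p\in\Omega$ for which some $f\in\mathbb F(p)$ satisfies
$$\langle f,x-p\rangle\ge0\quad\text{for all }x\in\Omega. \tag{1}$$
For any $\lambda>0$, (1) is equivalent to $p=P(p-\lambda f)$.

**Assumption 2.** $\langle f,x-p\rangle\ge0$ for all $p\in S$, $x\in\Omega$ and $f\in\mathbb F(x)$. ∎

By (1), this holds whenever $\mathbb F$ is monotone or pseudomonotone.

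We also use the function
$$\Delta(x,v)=\sum_i\big[\mathbb J_i(x_i+v_i,x_{-i})-\mathbb J_i(x)\big].$$
It is finite and convex in $v$, and its subdifferential at $v=0$ is $\mathbb F(x)$. Hence, if $\mathcal V$ is the set of rational vectors in the closed unit ball,
$$f\in\mathbb F(x)\iff\langle f,v\rangle\le\Delta(x,v)\ \text{ for all }v\in\mathcal V. \tag{2}$$
We define $\Delta(x,v,\xi)$ in the same way from the sample costs.

## IV. Stochastic relaxed forward–backward with memory

With time-varying parameters, the SRFB algorithm of [2] reads
$$\bar x^k=(1-\delta_k)x^k+\delta_k\bar x^{k-1},\qquad x^{k+1}=P(\bar x^k-\lambda_k\hat F^k), \tag{3}$$
where $\hat F^k$ averages $N_k$ fresh sample pseudogradients at $x^k$. Our algorithm instead averages single samples from past iterations.

> **Algorithm 1: SRFB with memory**
>
> Parameters: $\lambda>0$, $\theta\in(0,1)$, deterministic weights $\alpha_k\in(0,1]$.
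>
> Initialization: $x_i^1=\bar x_i^0\in\Omega_i$ and $\bar F_i^0=0$.
>
> Iteration $k\ge1$: agent $i$ receives $x^k_{-i}$, computes $F_i^k\in\partial_{x_i}J_i(x^k,\xi^k)$, and sets
> $$\begin{aligned}\bar x_i^k&=(1-\theta\alpha_k)\bar x_i^{k-1}+\theta\alpha_kx_i^k,\\ \bar F_i^k&=(1-\alpha_k)\bar F_i^{k-1}+\alpha_kF_i^k,\\ x_i^{k+1}&=\operatorname{proj}_{\Omega_i}[\bar x_i^k-\lambda\bar F_i^k].\end{aligned}$$

Throughout, $\lambda>0$ and $\theta\in(0,1)$ are arbitrary, as is the measurable choice of subgradients. For $\alpha_k=1/k$, the vector $\bar F^k$ is the arithmetic mean of $F^1,\dots,F^k$.

### A. Dependent data

We ask only for a first moment of the sample costs and their increments.

**Assumption 3.** Each $J_i(x,\xi)$ is integrable in $\xi$, continuous in $x\in\mathbb R^n$ and convex in $x_i$. There is an integrable real function $L$ such that $|\Delta(x,v,\xi)|\le L(\xi)$ for all $x\in\Omega$ and $\|v\|\le1$. ∎

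The subgradient inequality then gives
$$\langle F^k,v\rangle\le\Delta(x^k,v,\xi^k),\qquad\|F^k\|\le L(\xi^k). \tag{4}$$

**Definition 1.** The sequence $(\xi^k)$ *obeys the law of large numbers* if, for every real function $\phi$ with $\mathbb E|\phi(\xi)|<\infty$,
$$\frac1K\sum_{k=1}^K\phi(\xi^k)\to\mathbb E[\phi(\xi)]\quad\text{a.s.}$$

Examples are stationary ergodic sequences, positive Harris recurrent Markov chains from any initial state, and repeated passes through a finite data set. The order within each pass may even be chosen by an adversary who sees the iterates.

Our main result is the following.

**Theorem 1.** *Let $\alpha_k=1/k$. The following are equivalent.*

1. *The sequence $(\xi^k)$ obeys the law of large numbers.*
2. *For every game satisfying Assumptions 1–3 and every initial point, Algorithm 1 gives $\operatorname{dist}(x^k,S)\to0$ a.s.*

*In particular, under 1), $x^k$ converges a.s. to the SNE whenever it is unique.*

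*Proof.* See Appendix II. ∎

### B. Convergence to a single equilibrium

When there are several equilibria, the iterates could still drift along $S$. The next two assumptions exclude this.

**Assumption 4.** $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. ∎

Let $\mathcal F_k$ be the $\sigma$-algebra of the history before $\xi^k$ is drawn, and let $\omega(t)=\min\{t,t^2\}$.

**Assumption 5.** $F^k=f^k+\epsilon^k$, where $f^k\in\mathbb F(x^k)$ is $\mathcal F_k$-measurable, $\mathbb E[\epsilon^k|\mathcal F_k]=0$, and
$$\sum_k\mathbb E\big[\omega(\alpha_k\|\epsilon^k\|)\big]<\infty. \tag{5}$$
∎

**Theorem 2.** *Let Assumptions 1, 2, 4 and 5 hold. Then the sequence $(x^k)$ generated by Algorithm 1 converges a.s. to an SNE.*

*Proof.* See Appendix III. ∎

For $p\in(1,2]$ we have $\omega(t)\le t^p$. Thus (5) holds if $\sup_k\mathbb E\|\epsilon^k\|^p<\infty$ and $\sum_k\alpha_k^p<\infty$. The case $p=2$ covers every game and noise model of [2, Th. 2]. For independent, identically distributed (i.i.d.) samples, much less suffices.

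**Corollary 1.** *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There are weights, depending only on $\psi$, for which Algorithm 1 converges a.s. to an SNE whenever Assumptions 1–3 hold, the samples are i.i.d., and $\mathbb E[L\psi(L)]<\infty$. For $\psi(t)=\log(1+t)$, one can take $\alpha_k=1/k$.*

*Proof.* See Appendix III. ∎

## V. Averaging

We now consider $X^K=\frac1K\sum_{k=1}^Kx^k$, the quantity studied in [2, Th. 1]. Its error can be identified to first order under a local regularity condition.

**Assumption 6.** $\mathbb F$ is monotone, $S=\{x^*\}$, and $\mathbb F$ is single-valued near $x^*$ in $\Omega$. With $z^*=x^*-\lambda\mathbb F(x^*)$, there are matrices $M$ and $D$ such that, locally,
$$\begin{aligned}\mathbb F(x)&=\mathbb F(x^*)+M(x-x^*)+O(\|x-x^*\|^2),\\ P(z)&=x^*+D(z-z^*)+O(\|z-z^*\|^2).\end{aligned}$$
The matrix $H=I-D+\lambda MD$ is invertible. ∎

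For polyhedral $\Omega$ under strict complementarity, $D$ is the orthogonal projector onto the directions of the active face. Then $H$ is invertible exactly when $DMD$ is nonsingular on those directions. In particular, $M$ may be skew-symmetric.

**Theorem 3.** *Let Assumptions 1, 5 and 6 hold, with $\mathbb E[\|\epsilon^k\|^2|\mathcal F_k]\le\sigma^2$ and $\alpha_k=k^{-2/3}$. Put $G=\lambda DH^{-1}$. Then*
$$X^K-x^*=-\frac1K\sum_{k=1}^KG\epsilon^k+O_{\mathbb P}(K^{-2/3}). \tag{6}$$
*If, in addition, $(\|\epsilon^k\|^2)$ is uniformly integrable and $\mathbb E[\epsilon^k(\epsilon^k)^\top|\mathcal F_k]$ converges in probability to a constant matrix $\Sigma$, then $\sqrt K(X^K-x^*)$ converges in law to $\mathcal N(0,G\Sigma G^\top)$.*

*Proof.* See Appendix IV. ∎

**Remark 1.** The matrix $G$ is the sensitivity of the equilibrium to a constant shift of $\mathbb F$. Thus $G\Sigma G^\top$ is the covariance that Davis, Drusvyatskiy and Jiang [20] show to be locally minimax optimal under their smoothness conditions. They attain it with the plain forward–backward method, whose iterates need not converge in bilinear games. ∎

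## VI. Illustrative examples

### A. A bilinear game that requires memory

Tuning the parameters of (3) cannot replace the memory, because the projection turns centred noise into a systematic force.

**Proposition 1.** *Fix an integer $N\ge1$ and $\Lambda>0$. There are a game and an initial point with the following properties.*

1. *The game satisfies Assumptions 1–3 and has box constraints, bounded i.i.d. samples and the unique SNE $x^*=0$. Its expected costs are zero-sum, and bilinear up to linear terms.*
2. *For all $\lambda_k\in(0,\Lambda]$, $\delta_k\in[0,1]$ and $N_k\le N$, even if chosen adaptively, the iterates of (3) satisfy $\|x^k\|\ge3$ for every $k$ and on every sample path.*

*The Lipschitz constant of $\mathbb F$ and the noise variance can be taken arbitrarily small.*

*Proof.* See Appendix V. ∎

### B. A linear game with only a first moment

Theorem 1 cannot be strengthened to convergence to a point, and $\psi$ cannot be taken bounded in Corollary 1. This holds for every algorithm, by an argument in the spirit of [21].

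**Proposition 2.** *Let $\Omega=[-1,1]^2$, $J_{\rm g}=\xi x_{\rm g}$ and $J_{\rm d}=0$. No algorithm, even a randomized one, that computes $x^k\in\Omega$ from the first $k$ i.i.d. samples converges a.s. to an SNE for every integrable law of $\xi$.*

*Proof.* See Appendix VI. ∎

## VII. Conclusion

With one memory vector, the relaxed forward–backward algorithm finds the equilibrium set of a monotone game from any data stream that obeys the law of large numbers. For independent data, any prescribed superlinear moment gives convergence to a point, while a first moment does not suffice. The results are asymptotic. Theorem 1 gives no rate, and Theorem 3 uses different weights and stronger assumptions.

## Appendix I. Preliminary results

Let $y^k=\bar x^{k-1}$, $z^k=\bar x^{k-1}-\lambda\bar F^{k-1}$ and $s^k=(z^k,y^k)$. Then $x^k=P(z^k)$, and direct substitution in Algorithm 1 gives
$$s^{k+1}=s^k+\alpha_kh(s^k,F^k). \tag{7}$$
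Here, for $s=(z,y)$ and $x=P(z)$,
$$h(s,f)=\big(-\lambda f-(z-x)-(1-\theta)(x-y),\ \theta(x-y)\big).$$
For $p\in S$, define
$$V_p(s)=\tfrac12\|z-p\|^2-\tfrac12\|z-x\|^2+\tfrac{1-\theta}{2\theta}\|y-p\|^2.$$
The function $U=\min_{p\in S}V_p$ is continuous because $S$ is compact.

**Lemma 1.** *Under Assumptions 1 and 2, $V_p(s)\ge\frac12\|x-p\|^2$, the gradient $\nabla V_p$ is $\theta^{-1}$-Lipschitz, and*
$$\langle\nabla V_p(s),h(s,f)\rangle\le-(1-\theta)\|x-y\|^2\quad\text{for all }f\in\mathbb F(x).$$

*Proof.* The projection satisfies $\langle z-x,x-p\rangle\ge0$. The first two terms of $V_p$ add up to $\frac12\|x-p\|^2+\langle z-x,x-p\rangle$, which gives the lower bound.

The gradient of $\frac12\|z-P(z)\|^2$ is $z-P(z)$. Hence $\nabla V_p(s)=(x-p,\frac{1-\theta}\theta(y-p))$, which is $\theta^{-1}$-Lipschitz. Its inner product with $h(s,f)$ equals
$$-\lambda\langle f,x-p\rangle-\langle z-x,x-p\rangle-(1-\theta)\|x-y\|^2,$$
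and the first two terms are nonpositive. ∎

The next lemma is deterministic. Write $A_{m,l}=\sum_{k=m}^l\alpha_k$. In estimates over $m\le k\le l$, the symbol $o(1)$ denotes a null sequence indexed by $m$ that does not depend on $l$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Suppose that a run of Algorithm 1 has the following two properties.*

*(a) For some $C$, $\ \|\sum_{k=m}^l\alpha_kF^k\|\le CA_{m,l}+o(1)$.*

*(b) For all $x\in\Omega$, $v\in\mathcal V$ and $\varepsilon>0$, there is a neighbourhood $B$ of $x$ in $\Omega$ such that*
$$\sum_{k=m}^l\alpha_k\langle F^k,v\rangle\le(\Delta(x,v)+\varepsilon)A_{m,l}+o(1)\quad\text{whenever }x^m,\dots,x^l\in B.$$

*Then $(s^k)$ is bounded and $U(s^k)\to0$. In particular, $\operatorname{dist}(x^k,S)\to0$.*

*Proof. Step 1: boundedness.* Fix $l$. Let $\pi_0=0$ and $\pi_k=\prod_{j=k+1}^l(1-\alpha_j)$ for $1\le k\le l$. This sequence is nondecreasing, $\pi_l=1$, and $\sum_k\pi_k\alpha_k\le1$. Moreover,
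$$\bar F^l=\sum_{k=1}^l\pi_k\alpha_kF^k=\sum_{m=1}^l(\pi_m-\pi_{m-1})\sum_{k=m}^l\alpha_kF^k.$$
So $\|\bar F^l\|$ is at most $C$ plus the supremum of the null sequence in (a). Since $\bar x^k\in\Omega$, the sequence $(s^k)$ is bounded.

*Step 2: a limiting trajectory.* Let $t_k=\sum_{j<k}\alpha_j$. On $[t_k,t_{k+1})$, set $\hat s(t)=s^k$ and $\hat\Gamma(t)=\sum_{j<k}\alpha_jF^j$. Choose $k_r\to\infty$ with
$$U(s^{k_r})\to u:=\limsup_kU(s^k).$$
Consider the shifted functions $\hat s(t_{k_r}+\cdot)$ and $\hat\Gamma(t_{k_r}+\cdot)-\hat\Gamma(t_{k_r})$. By (a), (7) and Step 1, their increments between $t$ and $t'$ are at most $C'|t-t'|$ plus a term that vanishes as $r\to\infty$, uniformly on compact intervals.

By the Arzelà–Ascoli theorem for asymptotically equicontinuous sequences, a subsequence converges locally uniformly on $\mathbb R$ to Lipschitz functions $s=(z,y)$ and $\Gamma$. The function $s$ is bounded, $U(s(0))=u$, and $U(s(t))\le u$ for all $t$.

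Now $h(s,f)=h(s,0)-\lambda(f,0)$, and $h(\cdot,0)$ is continuous. Summing (7) and passing to the limit therefore gives $\dot s=h(s,\dot\Gamma)$ almost everywhere.

*Step 3: identification of $\dot\Gamma$.* Put $x(t)=P(z(t))$, and let $\Gamma$ be differentiable at $t$. Fix $v\in\mathcal V$ and $\varepsilon>0$, and take $B$ from (b) for the point $x(t)$. For small $\tau>0$ and large $r$, all iterates in the shifted window $[t,t+\tau]$ lie in $B$. Hence
$$\langle\Gamma(t+\tau)-\Gamma(t),v\rangle\le(\Delta(x(t),v)+\varepsilon)\tau.$$
Divide by $\tau$, and let $\tau\to0$ and then $\varepsilon\to0$. By (2), $\dot\Gamma(t)\in\mathbb F(x(t))$.

*Step 4: $u=0$.* For $t<0$, choose $p\in S$ attaining $U(s(t))$. Lemma 1 yields
$$u\le V_p(s(0))\le U(s(t))-(1-\theta)\int_t^0\|x-y\|^2\le u-(1-\theta)\int_t^0\|x-y\|^2.$$
Thus $x=y$ on $(-\infty,0]$. There $\dot y=0$, so $x$ and $y$ equal a constant $q$, and $\dot z=q-\lambda\dot\Gamma-z$. Since $z$ is bounded, variation of constants gives
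$$z(0)=q-\lambda f,\qquad f=\int_{-\infty}^0e^t\,\dot\Gamma(t)\,dt.$$
The set $\mathbb F(q)$ is closed and convex, so $f\in\mathbb F(q)$. Then $q=P(z(0))=P(q-\lambda f)$ shows that $q\in S$. Consequently $u\le V_q(s(0))=0$. ∎

## Appendix II. Proof of Theorem 1

*1) implies 2).* Suppose that the means $c_k=\frac1k\sum_{j\le k}a_j$ of a real sequence converge to $\bar a$, and set $c_0=0$. Since $a_k/k=c_k-c_{k-1}+c_{k-1}/k$, we have for every $\varepsilon>0$
$$\sum_{k=m}^l\frac{a_k}k=c_l-c_{m-1}+\sum_{k=m}^l\frac{c_{k-1}}k\le(\bar a+\varepsilon)A_{m,l}+o(1). \tag{8}$$

Let $\mathcal B$ be a countable base of nonempty relatively open subsets of $\Omega$. For $B\in\mathcal B$ and $v\in\mathcal V$, put
$$\phi_{B,v}(\xi)=\sup_{x\in B}\Delta(x,v,\xi).$$
By continuity, the supremum can be taken over a countable set, so $\phi_{B,v}$ is measurable. Also $|\phi_{B,v}|\le L$. With probability one, the law of large numbers holds simultaneously for $L$ and for these countably many functions. Fix such a sample path.

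Property (a) of Lemma 2 follows from (4) and (8) with $a_k=L(\xi^k)$.

For (b), fix $x$, $v$ and $\varepsilon$. As $B$ shrinks to $x$, dominated convergence gives $\mathbb E[\phi_{B,v}]\to\Delta(x,v)$. Choose $B\ni x$ with $\mathbb E[\phi_{B,v}]\le\Delta(x,v)+\varepsilon/2$. If $x^k\in B$, then $\langle F^k,v\rangle\le\phi_{B,v}(\xi^k)$ by (4). Now (8), with $a_k=\phi_{B,v}(\xi^k)$ and $\varepsilon/2$, gives (b). Lemma 2 completes this direction.

*2) implies 1).* Let $\phi$ be integrable. After subtracting a constant, we may assume $\mathbb E[\phi(\xi)]=0$. On $[-1,1]^2$, take
$$J_{\rm g}=\tfrac12x_{\rm g}^2-\phi(\xi)x_{\rm g},\qquad J_{\rm d}=\tfrac12x_{\rm d}^2.$$
Assumptions 1–3 hold and $S=\{0\}$. So $x^k\to0$ a.s., and hence $\bar x^k\to0$. The projection is eventually inactive, which gives $\lambda\bar F^k=\bar x^k-x^{k+1}\to0$. Since $\bar F_{\rm g}^k=\frac1k\sum_{j\le k}(x^j_{\rm g}-\phi(\xi^j))$, the means of $\phi(\xi^j)$ tend to zero. ∎

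## Appendix III. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $(\eta^k)$ be martingale differences with $\sum_k\mathbb E[\omega(\|\eta^k\|)]<\infty$. Then $\sum_k\omega(\|\eta^k\|)$ is a.s. finite, and so is $\sum_k\|\eta^k\|^2$. The series $\sum_k\eta^k$ also converges a.s. To see this, split $\eta^k$ according to whether its norm exceeds one. The conditionally centred small parts sum to a martingale bounded in $L^2$. The large parts and their conditional means are a.s. absolutely summable.

By (5) and boundedness of $\Omega$, the three series
$$\sum_k\alpha_k\epsilon^k,\qquad\sum_k\alpha_k\langle\epsilon^k,x^k\rangle,\qquad\sum_k\alpha_k^2\|\epsilon^k\|^2 \tag{9}$$
therefore converge a.s. Fix such a path.

Since $(f^k)$ is bounded, the first series gives property (a) of Lemma 2. By compactness of the graph and (2), we have $\langle f^k,v\rangle\le\Delta(x,v)+\varepsilon$ whenever $x^k$ is close enough to $x$. Together with the first series, this gives (b). Hence $(s^k)$ is bounded and $U(s^k)\to0$.

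Lemma 1 and (7) now give, with a path-dependent constant $C$ that does not depend on $p\in S$,
$$V_p(s^{k+1})\le V_p(s^k)-\lambda\alpha_k\langle\epsilon^k,x^k-p\rangle+C\alpha_k^2(1+\|\epsilon^k\|^2).$$
Sum from $m$ to $l$, and choose $p=p_m$ attaining $U(s^m)$. By (9) and compactness of $S$,
$$\tfrac12\|x^{l+1}-p_m\|^2\le U(s^m)+o(1)\quad\text{for all }l\ge m.$$
The right side tends to zero. So $(x^k)$ is a Cauchy sequence, and its limit lies in $S$. ∎

*Proof of Corollary 1.* Let $m_0=0$. Choose integers $m_j\ge\max\{1,2m_{j-1}\}$ with $\psi(m_j)\ge j$, and set $\alpha_k=1/m_j$ for $m_{j-1}<k\le m_j$. Each block has total weight between $1/2$ and $1$. Therefore
$$\alpha_k\le1/k,\qquad\sum_k\alpha_k=\infty,\qquad\sum_{k\le t}\alpha_k\le1+\psi(t).$$
The same three properties hold for $\alpha_k=1/k$ when $\psi(t)=\log(1+t)$. They imply Assumption 4 and
$$\sum_k\omega(\alpha_kt)\le t\sum_{k\le t}\alpha_k+t^2\sum_{k>t}k^{-2}\le t(3+\psi(t)).$$

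Take conditional expectations in (4). By (2), $f^k=\mathbb E[F^k|\mathcal F_k]$ lies in $\mathbb F(x^k)$, and $\|\epsilon^k\|\le L(\xi^k)+\mathbb E[L]$. Since $\omega(a+b)\le4\omega(a)+4\omega(b)$, condition (5) follows from $\mathbb E[L\psi(L)]<\infty$. Theorem 2 applies. ∎

## Appendix IV. Proof of Theorem 3

We show that the linearization of (7) is stable, and then follow the averaging argument of Polyak and Juditsky [22].

*Step 1: linearization.* Theorem 2 gives $x^k\to x^*$, and hence $y^k\to x^*$. By (9), $r^k=\sum_{j>k}\alpha_j\epsilon^j\to0$. The identity
$$\bar F^k+r^k=(1-\alpha_k)(\bar F^{k-1}+r^{k-1})+\alpha_k(f^k+r^{k-1})$$
then shows that $\bar F^k\to\mathbb F(x^*)$. So $\zeta^k=s^k-(z^*,x^*)\to0$ a.s. When $\zeta^k$ lies in a fixed small ball, (7) reads
$$\zeta^{k+1}=\zeta^k+\alpha_k\big[T\zeta^k+O(\|\zeta^k\|^2)-\lambda(\epsilon^k,0)\big], \tag{10}$$
where $T(z,y)=\big(-Hz-(1-\theta)(Dz-y),\ \theta(Dz-y)\big)$.

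*Step 2: stability.* The map $P$ is a nonexpansive gradient of a convex function, so $D$ is symmetric and $0\preceq D\preceq I$. Monotonicity between $x^*$ and $P(z^*+tv)$, as $t\to0$, gives $\langle MDv,Dv\rangle\ge0$ for all real $v$.

Suppose that $T(z,y)=\nu(z,y)$ with $\operatorname{Re}\nu\ge0$, and let $w=Dz$. Then $y=\theta w/(\nu+\theta)$ and
$$\nu z+(I-D)z+\lambda Mw+(1-\theta)\frac{\nu}{\nu+\theta}w=0.$$
If $\nu=0$, this says $Hz=0$, so $z=0$. If $\nu\ne0$, multiply by the conjugate transpose of $w$. All four terms have nonnegative real part, and $\operatorname{Re}\frac\nu{\nu+\theta}>0$. Hence $w=0$, and then $(\nu+1)z=0$. In both cases $(z,y)=0$. Thus all eigenvalues of $T$ have negative real part.

*Step 3: moments.* Take $Q\succ0$ with $T^\top Q+QT=-I$. For small $\rho>0$ and large $m$, put
$$\tau_m=\inf\{k\ge m:\|\zeta^k\|>\rho\},\qquad b_k=\mathbb E\big[\langle\zeta^k,Q\zeta^k\rangle\mathbf 1_{\{\tau_m>k\}}\big].$$
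By (10), $b_{k+1}\le(1-c\alpha_k)b_k+C\alpha_k^2$ for $k\ge m$, with constants $c,C>0$. Since $\alpha_k-\alpha_{k+1}=o(\alpha_k^2)$, induction gives $b_k=O(k^{-2/3})$.

Moreover, $\mathbb P(\tau_m=\infty)\to1$ as $m\to\infty$. Markov's inequality therefore shows that each of
$$\sum_{k\le K}\|\zeta^k\|^2,\qquad K^{2/3}\|\zeta^{K+1}\|,\qquad\sum_{k\le K}k^{-1/3}\|\zeta^k\|$$
is $O_{\mathbb P}(K^{1/3})$. By summation by parts, so is $\sum_{k\le K}(\zeta^{k+1}-\zeta^k)/\alpha_k$.

*Step 4: conclusion.* Divide (10) by $\alpha_k$ and sum over $k$. Adding $(1-\theta)/\theta$ times the second block to the first gives
$$H\sum_{k\le K}(z^k-z^*)=-\lambda\sum_{k\le K}\epsilon^k+O_{\mathbb P}(K^{1/3}).$$
Since $x^k-x^*=D(z^k-z^*)+O(\|\zeta^k\|^2)$, this proves (6). The last claim follows from the martingale central limit theorem, whose Lindeberg condition is implied by uniform integrability. ∎

## Appendix V. Proof of Proposition 1

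*The game.* Let $\kappa=302N$ and $E=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. The variables are $u\in[-6,6]^2$ and $w_{e,+},w_{e,-}\in[0,1/\kappa]$ for $e\in E$. Write $W_e=w_{e,+}+w_{e,-}$. The generator controls $u_1$ and the $w_{e,\pm}$ with $e=\pm e_2$. The discriminator controls the rest. Set
$$\mathbb J_{\rm g}=-\mathbb J_{\rm d}=u_1u_2+\sum_{e=\pm e_2}(7+\langle u,e\rangle)W_e-\sum_{e=\pm e_1}(7+\langle u,e\rangle)W_e.$$

Let $\xi=2N-1$ with probability $1/(2N)$, and $\xi=-1$ otherwise. Its mean is zero, but every average $\hat\xi$ of at most $N$ samples satisfies $|\hat\xi|\ge1$.

Let $\chi(t)=63\min\{(t-1)_+,1\}$. To obtain the sample costs, add $-\xi\chi(\langle u,e\rangle)(w_{e,+}-w_{e,-})$, for each $e$, to the cost of the agent who controls $w_{e,\pm}$. Each sample cost is affine in that agent's own variables. With $Ru=(u_2,-u_1)$, the batch pseudogradient has components
$$F_u=Ru-\sum_{e\in E}W_ee,\qquad F_{e,\pm}=7+\langle u,e\rangle\mp\hat\xi\chi(\langle u,e\rangle).$$
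They satisfy $\|F_u\|\le9$ and $|F_{e,\pm}|\le126N$.

The mean pseudogradient is affine with a skew-symmetric linear part, so it is monotone. Since $7+\langle u,e\rangle\ge1$, every SNE has $w=0$. Testing (1) at $(-Ru,0)$ then gives $u=0$.

Multiplying the costs by a positive constant has the same effect on (3) as multiplying every $\lambda_k$ by it. It therefore suffices to treat $\lambda_k\le\bar\lambda=1/(50\kappa)$. The same scaling makes the Lipschitz constant and the variance as small as desired.

*Basic estimates.* Start from $x^1=\bar x^0$ with $u=(4,0)$ and $w=0$, so that $\bar x^1=x^1$. Put $\gamma_k=(1-\delta_{k+1})\lambda_k$. Then
$$\|\bar u^{k+1}-\bar u^k\|\le9\gamma_k,\qquad\|u^{k+1}-\bar u^{k+1}\|\le9\lambda_k. \tag{11}$$

Suppose that $\langle u^j,e\rangle\ge2$ and $\langle u^j,e'\rangle\le1$, and let $w$ denote either coordinate $w_{e',\pm}$. One of the two components $F_{e,\pm}$ is at most $13-63=-50$, while $F_{e',\pm}\ge1$. Hence
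$$W_e^{j+1}\ge\max\{50\lambda_j,\ \bar W_e^j-252N\lambda_j\},\qquad w^{j+1}\le(\bar w^j-\lambda_j)_+.$$
Define $c^j=\kappa\bar w^j-\bar W_e^j\le1$. Considering the cases $\bar w^j\le\lambda_j$ and $\bar w^j>\lambda_j$ gives the first inequality below, and the relaxation step gives the second:
$$\kappa w^{j+1}-W_e^{j+1}\le(c^j)_+-50\lambda_j,\qquad c^{j+1}\le(c^j)_+-50\gamma_j. \tag{12}$$

*The barrier.* We claim that
$$4\le\|\bar u^k\|\le5\ \Longrightarrow\ \langle F_u(x^k),\bar u^k\rangle\le0. \tag{13}$$
For $k=1$ the inner product is zero. For $k\ge2$, choose $e$ with $\langle\bar u^k,e\rangle\ge2.8$. Let $w$ be any coordinate $w_{e',\pm}$ with $\langle\bar u^k,e'\rangle<0$. There are two or four such coordinates.

Let $m$ be the largest index with $\sum_{j=m}^{k-2}\gamma_j\ge1/50$, or $m=1$ if there is none. For $m\le j\le k-1$, (11) gives
$$\|u^j-\bar u^k\|\le9(1/50+3\bar\lambda)<0.8.$$
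So (12) holds for all these $j$. Since $c^m\le1$ and $c^1=0$, its second inequality gives $c^{k-1}\le0$ in both cases. Its first inequality then gives
$$W_e^k\ge\kappa w^k+50\lambda_{k-1}.$$
Using this for every such $w$, together with $\langle R\bar u^k,\bar u^k\rangle=0$ and (11), we obtain
$$-\langle F_u(x^k),\bar u^k\rangle\ge2.8\,W_e^k-\frac{20}\kappa W_e^k-45\lambda_{k-1}\ge0.$$
This proves (13).

When $4\le\|\bar u^k\|\le5$, the projection in $u$ is inactive, so $\bar u^{k+1}=\bar u^k-\gamma_kF_u(x^k)$. By (13), the norm does not decrease. When $\|\bar u^k\|>5$, (11) gives $\|\bar u^{k+1}\|>4$. By induction, $\|\bar u^k\|\ge4$ for all $k$, and (11) gives $\|u^k\|\ge3$. ∎

## Appendix VI. Proof of Proposition 2

Suppose that such an algorithm exists. Let $a_k(\mu)$ be the expectation of $x_{\rm g}^k$ when the samples have law $\mu$. Coupling the samples gives
$$|a_k(\mu)-a_k(\mu')|\le2k\,d_{\rm TV}(\mu,\mu').$$
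If $\mu$ has nonzero mean $m$, every SNE has $x_{\rm g}=-\operatorname{sign}m$. In that case $a_k(\mu)\to-\operatorname{sign}m$.

We construct finitely supported laws $\mu_j$ with means $m_j=(-1/2)^j$, and increasing indices $k_j$. Let $\mu_0$ be the point mass at $1$. Given $\mu_j$, choose $k_j$ with $(-1)^ja_{k_j}(\mu_j)\le-3/4$, and put $q_j=2^{-j}/(16k_j)$. Let $\mu_{j+1}$ be $(1-q_j)\mu_j$ plus a mass $q_j$ at the point $b_j$ defined by
$$q_jb_j=m_{j+1}-(1-q_j)m_j.$$
Since $q_j|b_j|\le2^{1-j}$, every $\mu_j$ has first absolute moment at most $5$.

The laws $\mu_j$ converge in total variation to a law $\mu$, which is integrable by Fatou's lemma. Moreover,
$$d_{\rm TV}(\mu,\mu_j)\le\sum_{l\ge j}q_l\le\frac1{8k_j}.$$
Thus $(-1)^ja_{k_j}(\mu)\le-1/2$ for every $j$, and $a_k(\mu)$ has no limit. This contradicts the a.s. convergence of the bounded sequence $(x^k)$ under $\mu$. ∎
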